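# An Asymptotic Study of Variable Bandwidth Selection for Local Polynomial Regression: Optimal Rates with Application to Inflection Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately one can estimate the bandwidth minimizing the exact conditional mean squared error of a local polynomial fit of order $p$ for $m^{(\nu)}(x_0)$. Fan, Gijbels, Hu and Huang (1996) found a normal limit for the relative error of a plug-in rule when $m^{(p+1)}(x_0)\neq0$, at rates slower than $n^{-2/(2p+3)}$. They left the case $m^{(p+1)}(x_0)=0$ open. We give a modified selector whose centred relative error is asymptotically normal in both cases. If the bias is of order $h^{k-\nu}$ and $m$ has smoothness $s>k$, the selector attains the rate $n^{-(2p+3)(s-k)/\{(2k+1)(2s+1)\}}$. The theory also covers points approaching an inflection point, unless a zero of the bias lies near the upper end of the bandwidth range. For normal errors the rates are locally minimax, and at flat points the condition $s>k$ cannot be weakened to $s=k$. A fully automatic version loses at most a factor $\log n$. We assume an interior point, $p-\nu$ odd, a symmetric and piecewise smooth kernel of compact support, a slowly shrinking range of bandwidths, a pilot fit of order at least $s-1$, and a design density and variance function whose smoothness matches $k$ and $s$.

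*Abbreviated title*: Optimal rates for variable bandwidths.

*AMS subject classification.* Primary 62G08. Secondary 62G20, 62C20.

*Key words and phrases*: Asymptotic normality, inflection point, local minimax rate, local polynomial fitting, variable bandwidth selector, zero-bias bandwidth.

# 1 Introduction

A variable bandwidth lets a regression smoother use a wide window where the curve is flat and a narrow one where it bends. The usual formula for such a bandwidth divides by a derivative of the curve, and so it breaks down at the flattest points. This paper develops an estimation theory for the optimal local bandwidth that includes those points.

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where

$$Y=m(X)+\sigma(X)\varepsilon,\qquad E\varepsilon=0,\quad \mathrm{Var}(\varepsilon)=1,$$

$\varepsilon$ is independent of $X$, and $X$ has density $f_X$. The local fit of order $p$ at $x_0$, with kernel $K$ and bandwidth $h$, minimizes

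$$\sum_{i=1}^n\Big\{Y_i-\sum_{j=0}^p\theta_j(X_i-x_0)^j\Big\}^2K\Big(\frac{X_i-x_0}{h}\Big). \tag{1.1}$$

Its $\nu$th coefficient, $0\le\nu\le p$, estimates $\beta_\nu=m^{(\nu)}(x_0)/\nu!$. It can be written as $\sum_iw_i(h)Y_i$, with weights that depend only on the design $\mathbf X=(X_1,\ldots,X_n)$. Our target is the bandwidth $h_{\nu,opt}$ minimizing its mean squared error given $\mathbf X$.

Fan and Gijbels (1995) proposed estimating this error from a pilot fit of higher order. Fan, Gijbels, Hu and Huang (1996), hereafter FGHH, proved in their Theorem 3 that the relative error of such a selector is asymptotically normal. They assume $m^{(p+1)}(x_0)\ne0$ and leave the opposite case open. Their argument passes through the asymptotic bandwidth formula, which keeps the rate slower than $n^{-2/(2p+3)}$ however smooth $m$ is.

Lower bounds for selecting a constant bandwidth in density estimation are due to Hall and Marron (1991) and Fan and Marron (1992). For density estimation at a point, Hall (1993) studied plug-in rules and showed that they can be asymptotically random. Hazelton (1999) obtained lower bounds for the relative error, and selectors attaining them. Berg, Politis, Suaray and Zeng (2007) used infinite-order pilots to estimate the asymptotic formula at fast rates. Hazelton (1998) and Sain and Scott (2002) observed that the pointwise bias may vanish at a positive bandwidth. In regression discontinuity designs, Arai and Ichimura (2018) used second-order terms when two leading biases cancel, and proved consistency for a suitably defined asymptotic target. We know of no earlier limit law or optimal rate for estimating $h_{\nu,opt}$ at or near a zero of the leading bias coefficient.

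Under the assumptions listed in Section 2, we prove the following.

- One selector has an asymptotically normal relative error at regular points, at flat points of any finite order $k<s$, and in the transition between them (Theorem 1). At regular points its rate is $n^{-(s-p-1)/(2s+1)}$, which approaches $n^{-1/2}$ as $s$ grows.
- For normal errors, no selector has a better rate in any of these situations (Theorem 2).
- The pilot bandwidth can be chosen from the data, without knowing $k$ or $s$, at the cost of at most a factor $\log n$ (Theorem 3).

The ingredients of the selector are known. Inserting a pilot curve into the exact bias is the double smoothing idea of Müller (1985) and Härdle, Hall and Marron (1992). Keeping several Taylor terms of the pilot goes back to Fan and Gijbels (1995). The pilot bandwidth is chosen by the method of Lepski (1990). Our results concern the accuracy of the bandwidth. They do not address the worst-case risk of the final curve estimate, on which see Armstrong and Kolesár (2020).

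Section 2 defines the selector and states the results. Section 3 applies them to local linear fitting near an inflection point. Section 4 gives the proofs.

# 2 Bandwidth selection method and main results

Put $q=p+1$. The conditional bias, variance and mean squared error are

$$B(h)=\sum_iw_i(h)m(X_i)-\beta_\nu,\qquad V(h)=\sum_iw_i^2(h)\sigma^2(X_i),\qquad M(h)=B^2(h)+V(h).$$

Let $h_{\nu,opt}$ minimize $M$ over $\mathcal H_n=[n^{-1/2},\bar h]$. Here $\bar h=\bar h_n\to0$ and $n^\epsilon\bar h\to\infty$ for every $\epsilon>0$; an example is $\bar h=1/\log n$. Some upper limit is needed, because a zero of the bias at a fixed bandwidth can keep the unrestricted minimizer from tending to zero. The expansions of FGHH are likewise for $h\to0$. Any measurable choice of minimizers may be used.

Fix a pilot order $r>p$. Let $\hat m_g(x)=\sum_{j\le r}\hat\beta_j^*(g)(x-x_0)^j$ be the fit (1.1) of order $r$ with bandwidth $g$. Let $\hat u_g$, with coefficients $\hat\beta_j^{**}(g)$, be the same fit to the squared responses $Y_i^2$. Given a pilot bandwidth $h_*$, define

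$$\hat B(h)=\sum_iw_i(h)\,\hat m_{\max(h,h_*)}(X_i)-\hat\beta^*_\nu(h_*).$$

Since $w_i(h)$ is $K((X_i-x_0)/h)$ times a polynomial of degree $p$ in $X_i$, the normal equations give

$$\sum_iw_i(h)\hat m_h(X_i)=\sum_iw_i(h)Y_i. \tag{2.1}$$

Thus, for $h\ge h_*$, $\hat B(h)$ is the difference of two estimates of $\beta_\nu$.

Put $\tilde\sigma^2=\hat u_{h_*}-\hat m_{h_*}^2$, and let $\hat\sigma^2(x)$ be $\tilde\sigma^2(x)$ truncated to the interval $[\tilde\sigma^2(x_0)/2,\,2\tilde\sigma^2(x_0)]$. The selector is

$$\hat h_\nu=\arg\min_{h\in\mathcal H_n}\Big\{\hat B^2(h)+\sum_iw_i^2(h)\hat\sigma^2(X_i)\Big\}.$$

All these quantities are well defined with probability tending to one. Otherwise they are set arbitrarily.

We need some kernel constants. With $\mathbf u=(1,u,\ldots,u^p)^T$, put

$$S_p=\int\mathbf u\mathbf u^TK\,du,\qquad S_p^*=\int\mathbf u\mathbf u^TK^2du,\qquad \kappa=e_{\nu+1}^TS_p^{-1}\int u^q\mathbf uK\,du,$$

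where $e_{\nu+1}$ is the $(\nu+1)$th unit vector. Let $\gamma_0$ be the $(\nu+1)$th diagonal element of $S_p^{-1}S_p^*S_p^{-1}$, and $\gamma$ the $(q+1)$th diagonal element of $S_r^{-1}S_r^*S_r^{-1}$.

Fix $L>1$. We write $\phi\in\Lambda(\alpha)$ if there are coefficients $|\phi_j|\le L$ with

$$\Big|\phi(x)-\sum_{0\le j<\alpha}\phi_j(x-x_0)^j\Big|\le L|x-x_0|^\alpha\qquad\text{for }|x-x_0|\le1/L.$$

The coefficients of $m$ are denoted by $\beta_j$, and those of $f_X$ by $f_j$.

Below, $m$, $f_X$, $\sigma$ and $x_0$ may depend on $n$. The constants, the kernel, the function $\varpi$ and the law of $\varepsilon$ do not. The results are therefore uniform over the models described.

**Assumptions:**

(i) $p-\nu$ is odd. $K$ is a continuous symmetric density that vanishes outside $[-1,1]$, and its restriction to $[0,1]$ is three times continuously differentiable.

(ii) $m\in\Lambda(s)$, where $q\le k<s\le r+1$ and $k$ is an integer.

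(iii) $f_X(x_0)\ge1/L$, and $f_X\in\Lambda(\tau)$ for some $\tau>\max(k-q-1,0)$.

(iv) $E\varepsilon^4<\infty$ and $\sigma^2(x_0)\ge1/L$. For $|x-x_0|\le1/L$, $\sigma^2(x)$ differs from a polynomial in $x-x_0$, of degree at most $s-q$ and with coefficients bounded by $L$, by at most $\varpi(|x-x_0|)|x-x_0|^{s-q}$. Here $\varpi$ is bounded and $\varpi(0+)=0$.

To describe the bias, put $a=\kappa\beta_q$ and $f^\circ(x)=\sum_{j<\tau}f_jx^j$. Define $b_j$ by the power series

$$R(h)=e_{\nu+1}^T\Big\{\int\mathbf u\mathbf u^TK(u)f^\circ(hu)du\Big\}^{-1}\int\mathbf uK(u)\sum_{j=q+1}^k\beta_j(hu)^jf^\circ(hu)du=\sum_{j>q}b_jh^j.$$

Put $b=b_k$ if $k>q$, and $b=0$ if $k=q$.

(v) $b_j=0$ for $q<j<k$, and $|a|+|b|\ge1/L$.

(vi) If $ab<0$, then $z=|a/b|^{1/(k-q)}$ lies outside $(\bar h/2,2\bar h)$ for large $n$.

**Remark 1.** Assumption (i) admits the Epanechnikov kernel, and it implies $\kappa\ne0$. Indeed, $-\kappa$ is the coefficient of $u^\nu$ in the monic orthogonal polynomial of degree $q$ for $K$. That polynomial has simple real zeros placed symmetrically about the origin, so all its coefficients of the parity of $q$ are nonzero.

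For a fixed model, (v) holds with $k=q$ if $\beta_q\neq0$. If $\beta_q=0$, it holds when $k$ is the first index with $b_k\ne0$. Assumption (vi) is then automatic.

The substitution $u\to-u$ gives $R(-h)=(-1)^\nu R(h)$, so $b_{q+1}=0$ always. For $k=p+3$, (v) therefore only asks that two numbers are not both small. Assumption (vi) keeps a zero of the bias away from the edge of $\mathcal H_n$.

Define

$$B_0(h)=ah^{q-\nu}+bh^{k-\nu},\qquad V_0(h)=\frac{\gamma_0\sigma^2(x_0)}{f_X(x_0)nh^{2\nu+1}},\qquad M_0=B_0^2+V_0,$$

and let $h_o$ minimize $M_0$ over $\mathcal H_n$. With $D=h\,d/dh$, and all functions evaluated at $h_o$, put

$$\Gamma=(DB_0)^2+B_0D^2B_0+\tfrac12(2\nu+1)^2V_0,\qquad \lambda_n=\frac{DB_0+(q-\nu)B_0}{\Gamma}.$$

The rates are given by

$$\rho_n(g)=\frac{(ng^{2p+3})^{-1/2}}{|\beta_{p+1}|+n^{-(k-p-1)/(2k+1)}}\,\min\Big(1,\frac g{h_o}\Big)^{p+1-\nu},\qquad \rho_n^*=\rho_n\big(n^{-1/(2s+1)}\big). \tag{2.2}$$

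**Theorem 1.** *Suppose Assumptions (i)–(vi) hold and $n^{-1/(2k+1)}\ll h_*=O(n^{-1/(2s+1)})$. Then $\rho_n(h_*)\to0$, $h_{\nu,opt}/h_o\to1$ in probability, and*

$$\frac{\hat h_\nu-h_{\nu,opt}}{h_{\nu,opt}}=-\lambda_n\{\hat B(h_o)-B(h_o)\}+o_P(\rho_n(h_*)). \tag{2.3}$$

*Let $\mu_n^*$ and $\sigma_n^*$ be the mean and standard deviation of $\lambda_n\{\hat B(h_o)-B(h_o)\}$ given $\mathbf X$. With probability tending to one, $\sigma_n^*\asymp\rho_n(h_*)$ and $|\mu_n^*|\le C(nh_*^{2s+1})^{1/2}\sigma_n^*$. Moreover,*

$$\frac1{\sigma_n^*}\Big(\frac{\hat h_\nu-h_{\nu,opt}}{h_{\nu,opt}}+\mu_n^*\Big)\xrightarrow{D}N(0,1).$$

*In particular, $h_*=n^{-1/(2s+1)}$ gives a relative error of order $O_P(\rho_n^*)$.*

For a fixed model the result takes a simple form.

**Corollary 1.** *Let the model be fixed and satisfy (i)–(v), with $k=p+1$ if $\beta_{p+1}\ne0$. Then*

$$h_o\asymp n^{-1/(2k+1)},\qquad \rho_n^*\asymp n^{-(2p+3)(s-k)/\{(2k+1)(2s+1)\}}.$$

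*If $n^{-1/(2k+1)}\ll h_*\ll n^{-1/(2s+1)}$, then*

$$\Big(\frac{h_*}{h_{\nu,opt}}\Big)^{p+3/2}\,\frac{\hat h_\nu-h_{\nu,opt}}{h_{\nu,opt}}\xrightarrow{D}N\Big(0,\ \frac{2(k+p+1-2\nu)^2\kappa^2\gamma}{(2k+1)^2(k-\nu)(2\nu+1)\gamma_0}\Big).$$

**Remark 2.** The limit depends on the model only through $k$. For $k=p+1$ its variance agrees with that of FGHH, but the barrier $n^{-2/(2p+3)}$ is gone. The rate $\rho_n^*$ passes that barrier once $s>12$ for $p=1$, and once $s>7.6$ for $p=3$. At regular points any Hölder continuous design density suffices. On the other hand, we ask more of the kernel than FGHH do, and (iv) asks more of $\sigma^2$ when $s>p+3$.

**Remark 3.** The selector of FGHH, say $\hat h^{\circ}$, minimizes

$$\Big\{\hat\beta_q^*(h_*)\sum_iw_i(h)(X_i-x_0)^q\Big\}^2+\check\sigma^2\sum_iw_i^2(h),$$

where $\check\sigma^2$ is consistent for $\sigma^2(x_0)$. Take the minimum over $\mathcal H_n$, let the model of Corollary 1 have $\beta_{p+1}=0$, and let $n^{-1/(2p+3)}\ll h_*\ll n^{-1/(2s+1)}$. We show in Section 4 that

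$$\frac{\hat h^\circ}{h_*}\xrightarrow{D}\Big\{\frac{(2\nu+1)\gamma_0}{2(q-\nu)\kappa^2\gamma Z^2}\Big\}^{1/(2p+3)},\qquad Z\sim N(0,1). \tag{2.4}$$

So at flat points, for every such $h_*$, the ratio $\hat h^\circ/h_{\nu,opt}$ fails to tend to one.

We turn to optimality. Put $g_n=n^{-1/(2s+1)}$. Let $\mathcal N_n(\epsilon)$ consist of the functions $m+\psi$, where $\psi$ is infinitely differentiable, vanishes for $|x-x_0|>2g_n$, and satisfies $\sup|\psi^{(j)}|\le\epsilon g_n^{s-j}$ for $0\le j\le\lceil s\rceil$. We write $h_{\nu,opt}(\tilde m)$ for the target when the regression function is $\tilde m$. Infima over $\check h$ range over all functions of the data.

**Theorem 2.** *Suppose Assumptions (i)–(vi) hold and $\varepsilon$ is normal. Let $\epsilon>0$.*

*(a) There is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\check h}\ \sup_{\tilde m\in\mathcal N_n(\epsilon)}P_{\tilde m}\Big(\Big|\frac{\check h}{h_{\nu,opt}(\tilde m)}-1\Big|\ge c\rho_n^*\Big)\ge\frac13.$$

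*The selector $\hat h_\nu$ with $h_*=g_n$ has relative error $O_P(\rho_n^*)$ uniformly over $\mathcal N_n(\epsilon)$.*

*(b) Let the model be fixed, with $\beta_{p+1}=0$. There are $c>0$ and infinitely differentiable functions $\psi_n$, with $\max_{j\le k}\sup|\psi_n^{(j)}|\le\epsilon$, such that*

$$\liminf_{n\to\infty}\ \inf_{\check h}\ \max_{\tilde m\in\{m,\,m+\psi_n\}}P_{\tilde m}\Big(\Big|\frac{\check h}{h_{\nu,opt}(\tilde m)}-1\Big|\ge c\Big)\ge\frac13.$$

Part (a) holds around every model, or sequence of models, covered by Theorem 1. Part (b) shows that at a flat point of order $k$, a bound on $k$ derivatives does not allow uniform consistency.

Finally, we choose the pilot bandwidth from the data. Let $\hat h_*$ be the largest $g\in\mathcal H_n$ such that, for all $g'\in[n^{-1/2},g]$ and all $j\le r$,

$$g'^{\,j}|\hat\beta_j^*(g)-\hat\beta_j^*(g')|\le\frac{\log n}{\sqrt{ng'}},\qquad g'^{\,j+q}|\hat\beta_j^{**}(g)-\hat\beta_j^{**}(g')|\le\frac{\log n}{\sqrt{ng'}}. \tag{2.5}$$

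This rule does not involve $k$, $s$ or $L$.

**Theorem 3.** *Under Assumptions (i)–(vi), the selector $\hat h_\nu$ with $h_*=\hat h_*$ satisfies*

$$\frac{\hat h_\nu-h_{\nu,opt}}{h_{\nu,opt}}=O_P(\rho_n^*\log n)=o_P(1).$$

We do not claim that the logarithmic factor is sharp.

# 3 Application to Inflection Points

Take $p=1$, $\nu=0$ and $k=4$, and write $\mu_j=\int u^jK\,du$. In the coefficient $b_4$, the two terms containing $\beta_3f_1$ cancel. This leaves

$$a=\tfrac12\mu_2m''(x_0),\qquad b=\tfrac1{24}\mu_4m^{(4)}(x_0).$$

Suppose that, on a neighborhood of a compact interval $I$:

- $m$ is Hölder of order $s\in(4,r+1]$;
- $\sigma^2$ is Hölder of some order above $s-2$, and $f_X$ of some order above one;
- $f_X$, $\sigma^2$ and $|m''|+|m^{(4)}|$ are bounded away from zero.

Then (ii)–(v) hold at all points of $I$ with the same constants. So the theorems apply along every sequence of points in $I$ that satisfies (vi).

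Let $d=|m''(x_0)|$, and let $|m^{(4)}(x_0)|$ stay bounded away from zero. Near a simple inflection point, $d$ is of the order of the distance to that point. Formula (2.2) and Lemma 3 below give the following table.

| Position of $x_0$ | Order of $h_{0,opt}$ | Order of $\rho_n^*$ |
|---|---|---|
| $d=O(n^{-2/9})$ | $n^{-1/9}$ | $n^{-5(s-4)/\{9(2s+1)\}}$ |
| $d\gg n^{-2/9}$, with $ab>0$ or $z\ge2\bar h$ | $(nd^2)^{-1/5}$ | $n^{-(s-2)/(2s+1)}/d$ |
| $ab<0$ and $n^{-2/9}\ll d=O(n^{-2/(2s+1)})$ | $d^{1/2}$ | $n^{-(s-2)/(2s+1)}/d$ |
| $ab<0$, $d\gg n^{-2/(2s+1)}$ and $z\le\bar h/2$ | $d^{1/2}$ | $n^{-s/(2s+1)}/d^2$ |

The two sides of an inflection point behave differently. On the side where $m''m^{(4)}<0$, the ideal bandwidth follows the zero of the bias, and in the last row it exceeds the pilot bandwidth. This is why $\hat B(h)$ changes form at $h=h_*$.

At the inflection point itself, the limiting variance in Corollary 1 is $2\mu_2^2\gamma/(9\gamma_0)$. At a regular point it is $16\mu_2^2\gamma/(25\gamma_0)$.

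# 4 Proofs

Take $x_0=0$ and write $f=f_X$. Functions of $h$ are also regarded as functions of $t=\log h$, and $D$ denotes the right derivative in $t$. Positive constants $c$ and $C$ do not depend on $n$ or $h$. Put

$$G(h)=|a|h^q+|b|h^k,\qquad N(h)=h^{-\nu}G(h)+V_0^{1/2}(h),\qquad q'=\min(s,q+1).$$

For $h\le1$ we have $h^k/L\le G(h)\le Ch^q$. Treating $h\ge n^{-1/(2k+1)}$ and $h<n^{-1/(2k+1)}$ separately gives

$$N(h)\ge c\,n^{-(k-q)/(2k+1)}h^{q-\nu}. \tag{4.1}$$

Closeness of two criteria in value locates their minimizers only up to the square root of the error. We therefore control derivatives as well. For $0<\eta\le1$ and $J_H=\{t:H/2\le e^t\le2H\}$, put

$$\|F\|_{H,\eta}=\sup_{J_H}|F|+\sup_{J_H}|DF|+\sup_{t,t'\in J_H}\frac{|DF(t)-DF(t')|}{|t-t'|+\eta}.$$

The product rule gives $\|F_1F_2\|_{H,\eta}\le C\|F_1\|_{H,\eta}\|F_2\|_{H,\eta}$. By the Neumann series, matrix inversion is Lipschitz in this norm near a constant invertible matrix. Let $\delta_H=\{\log n/(nH)\}^{1/2}$.

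**Lemma 1.** *Let $\varphi(u)$ be $u^jK(u)$ or $u^jK^2(u)$, and put $\varphi_h(x)=h^{-1}\varphi(x/h)$. For Borel $\psi$,*

$$\Big\|\int\varphi_h\psi\,dx\Big\|_{H,\eta}\le C\sup_{|x|\le2H}|\psi(x)|.$$

*Suppose $\psi$ is nonrandom and $|\psi(x)|\le C|x|^\alpha$ near $0$, with $\alpha\ge0$. Put $T(h)=n^{-1}\sum_i\varphi_h(X_i)\psi(X_i)$. With probability tending to one, for all $H\in\mathcal H_n$ and all $\eta\in[\delta_H^2,1]$,*

$$\|T-ET\|_{H,\eta}\le CH^\alpha\delta_H\eta^{-1/2}.$$

**Proof.** We have $D\varphi_h(x)=h^{-1}\varphi_1(x/h)$, where $\varphi_1(u)=-\{\varphi(u)+u\varphi'(u)\}1\{|u|\le1\}$. The function $\varphi_1$ is twice continuously differentiable on $[-1,0]$ and on $[0,1]$.

For $t\in J_H$, both $\varphi_h$ and $D\varphi_h$ vanish outside $[-2H,2H]$ and have total variation $O(1/H)$. For $h<h'$, split $D\varphi_{h'}-D\varphi_h$ into two parts. The part on $[-h,h]$ has total variation $O(|t-t'|/H)$. The remainder has total variation $O(1/H)$ and is supported on two intervals of length $O(H|t-t'|)$. The first claim follows by integration.

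For the second claim, let $\xi(I)$ be the centred average of $\psi(X_i)1\{X_i\in I\}$. Apply Bernstein's inequality to the positive and negative parts of $\psi$. Take a union bound over dyadic $H$ and over intervals with endpoints in $n^{-1}\mathbb Z$, and then bracket arbitrary intervals. With probability tending to one, for all $H\in\mathcal H_n$ and all intervals $I\subset[-2H,2H]$,

$$|\xi(I)|\le CH^\alpha\{(|I|\log n/n)^{1/2}+\log n/n\}.$$

A function of total variation $W$ supported on $I$ has $\xi$-integral at most $CW\sup_{I'\subset I}|\xi(I')|$ in absolute value. Hence $T-ET$ and its derivative are $O(H^\alpha\delta_H)$. The increments of the derivative are at most

$$CH^\alpha\big(\delta_H|t-t'|^{1/2}+\delta_H^2\big)\le CH^\alpha\delta_H\eta^{-1/2}(|t-t'|+\eta).\qquad\square$$

**Lemma 2.** *There is $c_0>0$ such that, with probability tending to one, the following bounds hold uniformly in $H\in\mathcal H_n$ and $\eta\le1$ with $\epsilon_H:=\delta_H\eta^{-1/2}\le c_0$:*

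$$\|V/V_0-1\|_{H,\eta}+\Big\|h^{\nu-q}\sum_iw_i(h)X_i^q-\kappa\Big\|_{H,\eta}\le o(1)+C\epsilon_H, \tag{4.2}$$

$$\|h^\nu(B-B_0)\|_{H,\eta}\le o(1)G(H)+C\{G(H)+H^{q+1}\}\epsilon_H. \tag{4.3}$$

**Proof.** Let $\mathbf u_i$ be $\mathbf u$ evaluated at $u=X_i/h$, and put $S(h)=(nh)^{-1}\sum_i\mathbf u_i\mathbf u_i^TK(X_i/h)$. Then

$$w_i(h)=(nh^{\nu+1})^{-1}e_{\nu+1}^TS(h)^{-1}\mathbf u_iK(X_i/h). \tag{4.4}$$

The first part of Lemma 1, with $\psi=f-f(0)$, and the second part, with $\psi=1$, give

$$\|S-f(0)S_p\|_{H,\eta}\le o(1)+C\epsilon_H.$$

The same argument applies to the sums with summands $\mathbf u_i(X_i/h)^qK(X_i/h)$ and $\mathbf u_i\mathbf u_i^TK^2(X_i/h)\sigma^2(X_i)$. Taking inverses and products proves (4.2).

For $j\le p$ we have $\sum_iw_iX_i^j=1\{j=\nu\}$. Hence

$$B=\beta_q\sum_iw_iX_i^q+\sum_iw_i\psi(X_i),\qquad \psi(x)=m(x)-\sum_{j\le q}\beta_jx^j=O(|x|^{q'}).$$

The first term is covered by (4.2). If $k=q$, then $h^\nu$ times the second term has norm $O(H^{q'})=o(G(H))$.

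If $k>q$, then $q'=q+1$. In $h^\nu\sum_iw_i\psi(X_i)$, replace the empirical sums by their expectations. This changes it by $O(H^{q+1}\epsilon_H)$ in norm. Next replace $\psi$ by $\sum_{j=q+1}^k\beta_jx^j$ and $f$ by $f^\circ$. By Lemma 1, this changes it by $O(H^{\min(s,k+1)}+H^{q+1+\tau})=o(H^k)$.

What remains is $R(h)$, a rational function that is uniformly bounded on a fixed complex disc about $0$. By (v), $\|R-bh^k\|_{H,\eta}=O(H^{k+1})$. Since $H^k\le LG(H)$, (4.3) follows. $\square$

From now on we work on the events of Lemmas 1 and 2. We record three consequences.

First, take $\eta=1$. Treating $H\le1/\log n$ and $H>1/\log n$ separately shows that $H^{q+1}\delta_H=o(H^\nu N(H))$ uniformly. Therefore, uniformly on $\mathcal H_n$,

$$|B-B_0|+|DB-DB_0|=o(N),\qquad V/V_0\to1. \tag{4.5}$$

Second, (4.4) and Lemma 1 give

$$|w_i(h)|+|Dw_i(h)|\le\frac{C\,1\{|X_i|\le h\}}{nh^{\nu+1}},\qquad \#\{i:|X_i|\le h\}\le Cnh. \tag{4.6}$$

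The weights $w_{ij}^*(h)$ of $\hat\beta_j^*(h)$ satisfy the same bound, with $j$ in place of $\nu$.

Third, let $\xi_i$ be $Y_i$ or $Y_i^2$, centred given $\mathbf X$. Let $Z(h)$ be $h^\nu\sum_iw_i(h)\xi_i$ or $h^j\sum_iw_{ij}^*(h)\xi_i$. By (4.6) and the inequality $\sup_{J_H}Z^2\le2Z^2(H)+C\int_{J_H}(DZ)^2dt$,

$$E\Big\{\sup_{J_H}Z^2+\int_{J_H}(DZ)^2dt\ \Big|\ \mathbf X\Big\}\le\frac C{nH}. \tag{4.7}$$

Summing over dyadic $H$ gives, for nonrandom $g\in\mathcal H_n$,

$$\sup_{g\le h\le\bar h}|Z(h)|=O_P((ng)^{-1/2}),\qquad \sup_{h\in\mathcal H_n}\sqrt{nh}\,|Z(h)|=O_P(\sqrt{\log n}). \tag{4.8}$$

The next lemma describes the deterministic problem. Put $\mathcal A=h_o^{-\nu}G(h_o)$.

**Lemma 3.** *For large $n$, $cn^{-1/(2q+1)}\le h_o\le3\bar h/4$, and*

$$|DB_0(h_o)|\asymp\mathcal A,\qquad V_0(h_o)\le C\mathcal A^2,\qquad \Gamma\asymp\mathcal A^2,\qquad |\lambda_n|\asymp\mathcal A^{-1},$$

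$$|B_0(h)|\ge h^{-\nu}G(h)/3\quad\text{for }2h_o\le h\le\bar h.$$

*Every subsequence has a further subsequence along which*

$$B_0(h_ou)/\mathcal A\to B_\infty(u)=\theta_1u^{q-\nu}+\theta_2u^{k-\nu},\qquad V_0(h_o)/\mathcal A^2\to\omega,$$

*with $|\theta_1|+|\theta_2|=1$, and one of the following holds.*

*(I) $\omega>0$, $h_o=O(n^{-1/(2k+1)})$, and $u=1$ is the only minimizer of $B_\infty^2(u)+\omega u^{-2\nu-1}$ on $(0,\infty)$.*

*(II) $\omega=0$, $h_o/z\to1$, and $B_\infty$ changes sign at $u=1$, its only positive zero.*

*Consequently,*

$$G(h_o)/h_o^q\asymp|\beta_q|+n^{-(k-q)/(2k+1)}. \tag{4.9}$$

**Proof.** If $ab\ge0$, then $M_0$ is strictly convex in $t$, and $B_0$, $DB_0$, $D^2B_0$ have a common sign.

Let $ab<0$, say $b>0$. For $h\ge z$ we have $B_0\ge0$, and both $DB_0$ and $D^2B_0$ are at least $bh^{k-\nu}\ge h^{-\nu}G/2$. So $M_0$ is strictly convex in $t$ for $h\ge z$, and it is decreasing at $z$. For $h<z$ we have $M_0(h)>V_0(z)=M_0(z)$.

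In both cases $M_0$ has a unique minimizer on $(0,\infty)$, and in the second case it exceeds $z$. If $ab\ge0$ or $z\le\bar h/2$, then $DM_0(3\bar h/4)>0$ for large $n$, because $\bar h^k\gg(n\bar h)^{-1/2}$. So this minimizer lies below $3\bar h/4$. It satisfies

$$2B_0DB_0=(2\nu+1)V_0. \tag{4.10}$$

This forces $(nh)^{-1/2}\le CG(h)\le Ch^q$ at the minimizer. The minimizer is therefore at least $cn^{-1/(2q+1)}$, and it equals $h_o$.

If instead $z\ge2\bar h$, then $|B_0|\ge h^{-\nu}G/3$ throughout $\mathcal H_n$. Hence $G(h_o)\asymp(nh_o)^{-1/2}$, which gives $cn^{-1/(2q+1)}\le h_o\le Cn^{-1/(2k+1)}=o(z)$. Thus (4.10) holds again, and the term with coefficient $a$ dominates at $h_o$.

In every case $B_0$, $DB_0$ and $D^2B_0$ have a common sign at $h_o$, and $|DB_0|\asymp\mathcal A$ there. With (4.10), this gives the stated orders. The lower bound on $|B_0|$ holds because $h\ge2z$ or $h\le z/2$ whenever $ab<0$ and $2h_o\le h\le\bar h$.

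If $\omega>0$, then $h_o^k\le LG(h_o)\le C(nh_o)^{-1/2}$. The sets $\mathcal H_n/h_o$ then exhaust $(0,\infty)$, so $u=1$ minimizes the limit. The limit has the same form as $M_0$, so its minimizer is unique. If $\omega=0$, then (4.10) gives $B_\infty(1)=0$, and (II) follows.

In (4.9), the lower bound follows from (4.1) and $N(h_o)\asymp\mathcal A$. The upper bound follows from (I) and (II). $\square$

The main step is a linearization of the minimizer. We use it for both the upper and the lower bounds.

**Lemma 4.** *Let $g$ and $\zeta$ be nonrandom, with $g\le n^{-\epsilon}$ for some $\epsilon>0$, and*

$$\zeta\ge(ng)^{-1/2},\qquad \zeta g^{-q}=o(n^{-(k-q)/(2k+1)}).$$

*Put $\mathcal E(h)=\zeta g^{-\nu}\min(1,h/g)^{q-\nu}$ and $\rho=\mathcal E(h_o)/\mathcal A$. Let $\tilde h$ minimize $\tilde M=(B+\Delta)^2+\tilde V$ over $\mathcal H_n$, where $\tilde V=\sum_iw_i^2\tilde\sigma_i^2$. Assume:*

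*(A) $\Delta$ is continuous and $\sup_{g\le h\le\bar h}|\Delta(h)|=O_P(\zeta g^{-\nu})$.*

*(B) For $h\le g$, $\Delta(h)=\sum_iw_i(h)d(X_i)$. Here $|d(x)-d_qx^q|\le O_P(\zeta)|x/g|^{q'}$ uniformly on $[-g,g]$, and $d_q=O_P(\zeta g^{-q})$.*

*(C) With probability tending to one, $c\le\tilde\sigma_i^2\le C$ whenever $|X_i|\le\bar h$. Also $|\tilde\sigma_i^2-\sigma^2(X_i)|\le\chi_n\zeta g^{-q}$ whenever $|X_i|\le g$, with $\chi_n=O_P(1)$.*

*Then $\rho\to0$, both $\tilde h/h_o$ and $h_{\nu,opt}/h_o$ tend to one in probability, and*

$$\tilde h/h_{\nu,opt}-1=-\lambda_n\Delta(\tilde h)+O_P(\chi_n\rho)+o_P(\rho).$$

**Proof.** Restrict to an event of probability close to one on which the $O_P$ bounds hold with fixed constants. The rest of the argument is deterministic. By passing to subsequences, we may assume that (I) or (II) holds, and that either $h_o/g\to0$ or $h_o\ge c_1g$ for some $c_1>0$. The conditions on $\zeta$ imply $g\gg n^{-1/(2k+1)}$.

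*Step 1: localization.* By (A), (B) and (4.6), $|\Delta|\le C\mathcal E$ on $\mathcal H_n$. Since $\mathcal E(h)\le\zeta g^{-q}h^{q-\nu}$, (4.1) gives $\sup\mathcal E/N\to0$. In particular $\rho\to0$. Put $\tilde B=B+\Delta$. By (4.5) and (C), uniformly on $\mathcal H_n$,

$$\tilde B=B_0+o(N),\qquad \tilde V\asymp V_0.$$

In case (I) we have $\tilde M(h_o)\le CV_0(h_o)$. In case (II), the continuous function $\tilde B$ has a zero $\tilde z\in\mathcal H_n$ with $\tilde z/h_o\to1$, and $\tilde M(\tilde z)\le CV_0(h_o)$.

In both cases, then, $\tilde M(\tilde h)\le CV_0(h_o)$. The variance term forces $\tilde h\ge ch_o$. For $h\ge2h_o$, Lemma 3 gives $|\tilde B(h)|\ge(h/h_o)^{q-\nu}\mathcal A/4$, and this forces $\tilde h\le Ch_o$.

In case (I), $h_o=o(g)$. So by (C), $\tilde M(h_ou)/\mathcal A^2$ converges locally uniformly to $B_\infty^2(u)+\omega u^{-2\nu-1}$. In case (II), $\tilde B(\tilde h)/\mathcal A\to0$, so $B_\infty(\tilde h/h_o)\to0$. Either way, $\tilde h/h_o\to1$.

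Taking $\Delta=0$ and $\tilde\sigma_i^2=\sigma^2(X_i)$ shows that $h_{\nu,opt}/h_o\to1$ as well. Put $\tilde t=\log\tilde h$ and $t_1=\log h_{\nu,opt}$. Let $U_n$ be an interval shrinking to $\log h_o$ that contains $\tilde t$ and $t_1$ in its interior.

*Step 2: the case $h_o/g\to0$.* Here

$$\rho=\zeta g^{-q}h_o^q/G(h_o)\ge c\,\zeta g^{-q}\ge c\,n^{-1/2}.$$

Apply Lemma 2 with $H=h_o$ and $\eta=\rho$. Since $q\ge2$, we have $nh_o\ge cn^{4/5}$, and so $\epsilon_H\to0$. Using $G(h_o)\ge c(nh_o)^{-1/2}$, we also get

$$\Big\{\frac{h_o^{q+1}\epsilon_H}{G(h_o)}\Big\}^2=\frac{h_o^{q+2}\delta_{h_o}^2}{\zeta g^{-q}G(h_o)}\le Ch_o^{q+3/2}\log n\to0.$$

Therefore $\|M-M_0\|_{h_o,\rho}=o(\mathcal A^2)$. On $U_n$ we have $D^2M_0=2\Gamma+o(\mathcal A^2)$. Hence, uniformly for $t\in U_n$,

$$DM(t)-DM(t_1)=2\Gamma(t-t_1)+o(\mathcal A^2)(|t-t_1|+\rho). \tag{4.11}$$

At an interior minimizer of a Lipschitz function, the right derivative is nonnegative, and it is nonpositive at points arbitrarily close on the left. So (4.11) gives $DM(t_1)=o(\mathcal A^2\rho)$.

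Put $\Delta_0=\kappa d_qh_o^{q-\nu}=O(\mathcal A\rho)$. By (B), (4.2) and (4.6), uniformly on $U_n$,

$$\Delta=\Delta_0+o(\mathcal A\rho),\qquad D\Delta=(q-\nu)\Delta_0+o(\mathcal A\rho).$$

By (C) and (4.6), $|D(\tilde V-V)|\le CV_0\chi_n\zeta g^{-q}\le C\chi_n\mathcal A^2\rho$ on $U_n$. Now differentiate $\tilde M=M+2B\Delta+\Delta^2+\tilde V-V$, and use (4.5) and (4.11). This gives, uniformly on $U_n$,

$$D\tilde M(t)=2\Gamma(t-t_1+\lambda_n\Delta_0)+O(\chi_n\mathcal A^2\rho)+o(\mathcal A^2)(|t-t_1|+\rho).$$

The sign condition at the minimizer $\tilde t$ yields

$$\tilde t-t_1=-\lambda_n\Delta_0+O(\chi_n\rho)+o(\rho).$$

*Step 3: the case $h_o\ge c_1g$.* Now (II) holds, and $V_0(h_o)\le C\mathcal E^2(h_o)$. By (4.6), $|D\tilde V|\le CV_0$. Comparing $\tilde h$ with the zero $\tilde z$ therefore gives

$$\tilde B^2(\tilde h)\le\tilde V(\tilde z)-\tilde V(\tilde h)=o(V_0(h_o)).$$

So $\tilde B(\tilde h)=o(\mathcal A\rho)$, and in the same way $B(h_{\nu,opt})=o(\mathcal A\rho)$. Subtracting,

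$$B(\tilde h)-B(h_{\nu,opt})=-\Delta(\tilde h)+o(\mathcal A\rho).$$

By (4.5), the left side equals $DB_0(h_o)(\tilde t-t_1)(1+o(1))$. In case (II), $\lambda_nDB_0(h_o)\to1$. Hence $\tilde t-t_1=-\lambda_n\Delta(\tilde h)+o(\rho)$.

In both cases $\tilde t-t_1=O(\rho)$, and exponentiating completes the proof. $\square$

**Proof of Theorem 1.** Take $g=h_*$, $\zeta=(ng)^{-1/2}$, $\Delta=\hat B-B$ and $\tilde\sigma_i^2=\hat\sigma^2(X_i)$. Then $g^s\le C\zeta$, and (4.9) gives $\rho\asymp\rho_n(h_*)$.

Set $\beta_j=0$ for $j\ge s$. The pilot fit reproduces polynomials of degree $r$. So by (4.6), for $h\in\mathcal H_n$ and $j\le r$,

$$h^j\big|E\{\hat\beta_j^*(h)\mid\mathbf X\}-\beta_j\big|\le Ch^s. \tag{4.12}$$

With (4.7), this gives $\hat\beta_j^*(g)-\beta_j=O_P(\zeta g^{-j})$. Hence (B) holds with

$$d(x)=\sum_{j=q}^r\hat\beta_j^*(g)x^j-\Big\{m(x)-\sum_{j\le p}\beta_jx^j\Big\},\qquad d_q=\hat\beta_q^*(g)-\beta_q.$$

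For $h\ge g$, (2.1) gives

$$\Delta(h)=\sum_iw_i(h)\sigma(X_i)\varepsilon_i-\{\hat\beta_\nu^*(g)-\beta_\nu\}, \tag{4.13}$$

and (A) follows from (4.8).

The function $E(Y^2\mid X=x)=m^2(x)+\sigma^2(x)$ is a polynomial of degree at most $r$ plus $o(|x|^{s-q})$. By (4.6) and (4.7),

$$\sup_{|x|\le g}|\tilde\sigma^2(x)-\sigma^2(x)|=O_P(\zeta)+o(g^{s-q})=o_P(\zeta g^{-q}).$$

With probability tending to one, the truncation is inactive on $[-g,g]$ and keeps $\hat\sigma^2$ between positive constants elsewhere. So (C) holds with $\chi_n=o_P(1)$.

Next, $\int_{J_{h_o}}(D\Delta)^2dt=O_P(\mathcal E^2(h_o))$. For $h\le g$ this follows from (B) and (4.6), and for $h\ge g$ from (4.13) and (4.7). Since $\hat h_\nu/h_o\to1$ in probability, the Cauchy–Schwarz inequality gives $\Delta(\hat h_\nu)-\Delta(h_o)=o_P(\mathcal E(h_o))$. Lemma 4 now proves (2.3).

It remains to study $\hat B(h_o)=\sum_i\ell_iY_i$, whose weights $\ell_i$ depend only on $\mathbf X$. By (4.6),

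$$\max_i|\ell_i|\le C\mathcal E(h_o)(ng)^{-1/2},\qquad \sum_i\ell_i^2\le C\mathcal E^2(h_o).$$

We claim that $\sum_i\ell_i^2\ge c\,\mathcal E^2(h_o)$. By passing to subsequences, it suffices to treat two cases.

- Suppose $h_o=O(g)$. The pilot reproduces $x^q$, so $\sum_i\ell_iX_i^q=\sum_iw_i(h_o)X_i^q\sim\kappa h_o^{q-\nu}$. The $\ell_i$ vanish for $|X_i|>Cg$, and the Cauchy–Schwarz inequality proves the claim.
- Suppose $h_o/g\to\infty$. Then $\ell_i=w_i(h_o)-w_{i\nu}^*(g)$, and $\sum_iw_i^2(h_o)=o(\mathcal E^2(h_o))$. The identity $\sum_iw_{i\nu}^*(g)X_i^\nu=1$ gives $\sum_iw_{i\nu}^*(g)^2\ge c/(ng^{2\nu+1})=c\,\mathcal E^2(h_o)$, and the claim follows.

Thus $\sigma_n^*\asymp\rho$, and Lyapunov's condition holds given $\mathbf X$. Finally, (4.12), (4.13) and the formula for $d$ give $|E\{\Delta(h_o)\mid\mathbf X\}|\le C(g^s/\zeta)\mathcal E(h_o)$. This is the stated bound on $\mu_n^*$. $\square$

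**Proof of Corollary 1 and of (2.4).** Here $B_0$ is a multiple of $h^{k-\nu}$. So $h_o\asymp n^{-1/(2k+1)}=o(h_*)$, and (2.2) gives the order of $\rho_n^*$. By (4.10), at $h_o$,

$$V_0=\frac{2(k-\nu)}{2\nu+1}B_0^2,\qquad \lambda_n=\frac{k+q-2\nu}{(k-\nu)(2k+1)B_0}.$$

In $\hat B(h_o)=\sum_{j=q}^r\hat\beta_j^*(h_*)\sum_iw_i(h_o)X_i^j$, the terms with $j>q$ have conditional standard deviation $o(\mathcal E(h_o))$. The proof of (4.2), applied to the pilot, gives

$$\mathrm{Var}\{\hat\beta_q^*(h_*)\mid\mathbf X\}\sim\frac{\gamma\sigma^2(0)}{f(0)nh_*^{2q+1}}. \tag{4.14}$$

Therefore

$$\sigma_n^{*2}\sim\lambda_n^2V_0(h_o)\kappa^2(\gamma/\gamma_0)(h_o/h_*)^{2q+1}.$$

Since $\mu_n^*/\sigma_n^*\to0$, the corollary follows from Theorem 1.

By Lemma 2, the criterion in Remark 3 equals

$$(1+o_P(1))\{\kappa^2\hat\beta_q^*(h_*)^2h^{2(q-\nu)}+V_0(h)\},$$

uniformly on $\mathcal H_n$. Its minimizer is therefore asymptotically equivalent to the explicit minimizer of the expression in braces. By (4.6), (4.12) and Lyapunov's theorem, $\hat\beta_q^*(h_*)$ divided by the square root of (4.14) tends to $N(0,1)$. Substitution gives (2.4). The limit is nondegenerate, whereas $h_{\nu,opt}$ is equivalent to the nonrandom $h_o$. So $\hat h^\circ/h_{\nu,opt}$ cannot tend to one in probability. $\square$

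**Proof of Theorem 2.** *(a)* Take $g=g_n$ and $\zeta=g^s=(ng)^{-1/2}$, so that $\rho\asymp\rho_n^*$. Replacing $m$ by $\tilde m=m+\psi\in\mathcal N_n(\epsilon)$ changes the bias by

$$\Delta_\psi(h)=\sum_iw_i(h)\psi(X_i)-\psi^{(\nu)}(0)/\nu!.$$

This function satisfies (A) by (4.6). It satisfies (B), with $d$ equal to $\psi$ minus its Taylor polynomial of degree $p$. Lemma 4, with $\chi_n=0$, gives $\tilde h/h_o\to1$ and

$$h_{\nu,opt}(\tilde m)/h_{\nu,opt}(m)-1=-\lambda_n\Delta_\psi(\tilde h)+o_P(\rho),\qquad \tilde h=h_{\nu,opt}(\tilde m). \tag{4.15}$$

Both statements hold along any sequence of such $\psi$.

Moreover, $\tilde m\in\Lambda(s)$ with a larger $L$. The verification of (A)–(C) in the proof of Theorem 1 used nothing else about the regression function. So, under $\tilde m$, the difference between $\hat B$ and the bias for $m$ is a sum of two functions satisfying (A) and (B), and (C) holds too. Lemma 4 gives $\hat h_\nu/h_{\nu,opt}(m)-1=O_P(\rho)$. Together with (4.15), this proves the upper bound.

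For the lower bound we use Le Cam's two-point method. The Kullback–Leibler divergence between the laws of the sample under $m$ and $m+\psi$ is $nE\{\psi^2(X)/(2\sigma^2(X))\}$. If it is at most $2/25$, Pinsker's inequality bounds the total variation distance by $1/5$.

Suppose also that the two targets, which depend only on $\mathbf X$, have relative difference at least $3y_n$ with probability tending to one, where $y_n\le1/3$. On that event no number is within relative error less than $y_n$ of both. Hence every selector has relative error at least $y_n$, with probability at least $2/5-o(1)$, under one of the two functions.

It suffices to construct such a pair, with $y_n\asymp\rho$, along a further subsequence of any given subsequence. Indeed, if (a) failed for every $c$, it would fail along a subsequence with $c\to0$. Fix an infinitely differentiable $\Theta$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$.

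If $h_o/g\to0$, take $\psi(x)=\delta g^s(x/g)^q\Theta(x/g)$ with $\delta>0$. By (4.2), $\Delta_\psi(\tilde h)\sim\delta\kappa\mathcal E(h_o)$.

If $h_o\ge c_1g$, take $\psi(x)=\delta g^s(x/g)^\nu\Theta(x/(\alpha g))$ with $0<\alpha\le1$. By (4.6), for $h\ge c_1g/2$,

$$\Big|\sum_iw_i(h)\psi(X_i)\Big|\le C\alpha c_1^{-\nu-1}\delta g^{s-\nu}.$$

For a small fixed $\alpha$, this gives $|\Delta_\psi(\tilde h)|\ge\delta g^{s-\nu}/2\ge\delta\mathcal E(h_o)/2$.

In both cases, a small fixed $\delta$ ensures that $m+\psi\in\mathcal N_n(\epsilon)$. It also makes the divergence, which is at most $C\delta^2ng^{2s+1}=C\delta^2$, smaller than $2/25$. By (4.15), the two targets have relative difference at least $c\rho$ with probability tending to one. This proves (a).

*(b)* Put $g=C_1h_o$ and $\psi_n(x)=\delta g^k(x/g)^q\Theta(x/g)$, where $\delta\kappa b>0$. Let $\tilde M$ be the mean squared error under $m+\psi_n$.

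By (4.5) and (4.6), for small $|\delta|$ and large $n$, the bias at every $h\ge g$ is at least $|B_0(h)|/2$ in absolute value. Choose $C_1>1$ so large that $B_0^2(g)/4>2M_0(h_o)$. Then choose $|\delta|$ so small that also $\tilde M(h_o)<2M_0(h_o)$. The minimizer of $\tilde M$ then lies in $[ch_o,g]$. On this range, Lemma 2 gives uniformly

$$\frac{\tilde M(h_ou)}{B_0^2(h_o)}\to(u^{k-\nu}+\theta u^{q-\nu})^2+\frac{2(k-\nu)}{2\nu+1}u^{-2\nu-1},\qquad \theta=\frac{\delta\kappa C_1^{k-q}}b>0.$$

The limit is strictly convex in $\log u$ and has positive derivative at $u=1$. So $h_{\nu,opt}(m+\psi_n)/h_{\nu,opt}(m)$ tends in probability to a constant smaller than one.

The derivatives of $\psi_n$ up to order $k$ are $O(|\delta|)$. The divergence is $O(\delta^2ng^{2k+1})=O(\delta^2)$. After decreasing $|\delta|$ if necessary, the two-point argument applies. $\square$

**Proof of Theorem 3.** Put $g=(\log n/n)^{1/(2s+1)}$ and $\zeta=(ng)^{-1/2}\log n$. Since $s>k$, these satisfy the conditions of Lemma 4. The function $\rho_n(\cdot)$ is decreasing, so $\rho\le C\rho_n^*\log n$. By (2.2), $\rho_n^*$ is at most a negative power of $n$. It remains to verify (A)–(C) for $\Delta=\hat B-B$.

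For $g'\le g$ we have $g'^{\,s}\le(\log n/(ng'))^{1/2}$. By (4.8) and (4.12), uniformly in $g'\in[n^{-1/2},g]$,

$$g'^{\,j}|\hat\beta_j^*(g')-\beta_j|=O_P\big((\log n/(ng'))^{1/2}\big).$$

Let $\pi_j$ be the coefficients of the polynomial approximating $m^2+\sigma^2$. The approximation error is $O(|x|^{s-q})$, so the same bound holds for $g'^{\,j+q}|\hat\beta_j^{**}(g')-\pi_j|$. By the triangle inequality, $g$ satisfies (2.5) with probability tending to one. On that event $\hat h_*\ge g$.

Now apply (2.5) to the pair $(\hat h_*,g)$. This gives

$$\hat\beta_j^*(\hat h_*)-\beta_j=O_P(\zeta g^{-j}),\qquad \hat\beta_j^{**}(\hat h_*)-\pi_j=O_P(\zeta g^{-j-q}).$$

As in the proof of Theorem 1, these bounds imply (B), and (C) with $\chi_n=O_P(1)$.

For $g\le h\le\hat h_*$, (2.5) gives $\sup_{|x|\le h}|\hat m_{\hat h_*}(x)-\hat m_h(x)|\le(r+1)\zeta$. Using (2.1) and (4.6), we obtain for all $h\in[g,\bar h]$

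$$|\Delta(h)|\le C\zeta h^{-\nu}+\Big|\sum_iw_i(h)\sigma(X_i)\varepsilon_i\Big|+|\hat\beta_\nu^*(\hat h_*)-\beta_\nu|.$$

By (4.8), this is $O_P(\zeta g^{-\nu})$ uniformly, which is (A). Lemma 4 gives a relative error of order $O_P(\rho)$. $\square$

## REFERENCES

Arai, Y. and Ichimura, H. (2018). Simultaneous selection of optimal bandwidths for the sharp regression discontinuity estimator. *Quantitative Economics*, **9**, 441–482.

Armstrong, T.B. and Kolesár, M. (2020). Simple and honest confidence intervals in nonparametric regression. *Quantitative Economics*, **11**, 1–39.

Berg, A., Politis, D.N., Suaray, K. and Zeng, H. (2007). Reduced bias nonparametric lifetime density and hazard estimation. arXiv:0704.3281.

Fan, J. and Gijbels, I. (1995). Data-driven bandwidth selection in local polynomial fitting: variable bandwidth and spatial adaptation. *J. Roy. Statist. Soc. B*, **57**, 371–394.

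Fan, J., Gijbels, I., Hu, T.-C. and Huang, L.-S. (1996). A study of variable bandwidth selection for local polynomial regression. *Statistica Sinica*, **6**, 113–127. We refer to the preprint version of June 2, 1994.

Fan, J. and Marron, J.S. (1992). Best possible constant for bandwidth selection. *Ann. Statist.*, **20**, 2057–2070.

Hall, P. (1993). On plug-in rules for local smoothing of density estimators. *Ann. Statist.*, **21**, 694–710.

Hall, P. and Marron, J.S. (1991). Lower bounds for bandwidth selection in density estimation. *Probab. Theory Related Fields*, **90**, 149–173.

Härdle, W., Hall, P. and Marron, J.S. (1992). Regression smoothing parameters that are not far from their optimum. *J. Amer. Statist. Assoc.*, **87**, 227–233.

Hazelton, M.L. (1998). Bias annihilating bandwidths for kernel density estimation at a point. *Statist. Probab. Lett.*, **38**, 305–309.

Hazelton, M.L. (1999). An optimal local bandwidth selector for kernel density estimation. *J. Statist. Plann. Inference*, **77**, 37–50.

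Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, **35**, 454–466.

Müller, H.-G. (1985). Empirical bandwidth choice for nonparametric kernel regression by means of pilot estimators. *Statist. Decisions*, Suppl. **2**, 193–206.

Sain, S.R. and Scott, D.W. (2002). Zero-bias locally adaptive density estimators. *Scand. J. Statist.*, **29**, 441–460.
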